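# Is Heterogeneity the Problem? How Much Choices Can Reveal about a Common Ranking of Difficulty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling the choices of people with different tastes is usually seen as an obstacle to measuring how hard options are to compare. This paper shows that it can also be a source of identification. The setting is the Collective Weak Utility model of Si (2026): tastes are unrestricted, everyone shares a ranking of the binary menus by difficulty, and all aggregate choice probabilities are known. Si shows that with three options the hardest menu can be identified. With $n$ options, I show that a representative agent reveals the order of at most a share $(n+5)/(3n+3)$ of the pairs of menus. I then construct heterogeneous populations that reveal a share $1-O(n^{-2})$, including the complete ranking of the menus formed from all but two of the options. For almost every ranking, some population reveals a share tending to one. For every ranking, some population reveals all of it once fewer than $n^2$ suitable options are added. Finally, testing a single agent against a given ranking is complete for the existential theory of the reals, even on data that pass Si's test on every loop. The collective version of this problem is in NP.

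## 1 Introduction

People make more mistakes on some comparisons than on others. An analyst who wants to simplify a set of insurance plans would like to know which comparisons are hard. Choice frequencies do not answer this directly. An even split may mean that two plans are hard to compare, that they are nearly equally good, or that people disagree about them.

Si (2026) proposes a nonparametric framework for this question. Each person has her own utility function and her own noise, but everyone agrees on which binary menus are harder. Si proves two results about this ranking. With three options, certain aggregate choices identify the hardest menu, while the order of the other two is never identified. For a single agent observed on a loop of menus, a ranking-dominance condition characterizes the compatible rankings. This paper asks how far these results extend when there are many options and all menus are observed.

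The benchmark is a representative agent. If she prefers $x$ to $y$ to $z$, yet chooses $x$ over $z$ less consistently than $x$ over $y$, then $\{x,z\}$ must be the harder menu. Proposition 1 shows that she can reveal the order of two menus only when one is nested within the other in her preference order. As $n$ grows, this covers one third of all pairs of menus.

The main contribution is a construction in which heterogeneity raises this share to $1-O(n^{-2})$ (Theorem 1). The analyst knows neither the number of types nor their preferences, and sees one aggregate probability per menu. Even so, the data determine the complete difficulty ranking on $n-2$ of the options. With 17 options, a representative agent reveals at most 41% of the pairs, while the constructed population reveals more than 91%. An arbitrarily small minority is enough.

The key is that aggregate probabilities can certify the presence of people with particular preference orders. Two menus that are not nested for the majority may be nested for one of these people. Since the ranking is common, what that person reveals applies to everyone.

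Theorem 1 uses one particular ranking. Theorem 2 shows that almost every ranking is revealed, up to a vanishing share, by some population on the same options. It also shows that every ranking can be revealed exactly if suitable options are added.

The loop characterization does not extend in the same way. Theorem 3 shows that passing the test on every loop is not sufficient, and that the full problem for a single agent is $\exists\mathbb R$-complete. Unless $\mathrm{NP}=\exists\mathbb R$, compatibility with a given ranking therefore has no short certificates for a single agent, although it has them for a population.

Theorems 1 and 2 are existence results. They hold on open sets of choice probabilities, but they make no claim about typical data or practical sample sizes.

**Related Literature.** Weak Utility goes back to Luce and Suppes (1965). The inference from nested menus is due to He and Natenzon (2024). The closest work is Si (2026, Section 2.4), whose three-option inequalities are the basis of Lemma 2. I know of no earlier result identifying the common ranking in that model beyond three options. Shubatt and Yang (2024) identify comparison difficulty from the attribute structure of the options, which is not assumed here. Kops, Manzini, Mariotti and Pasichnichenko (2026) study the identification of behavioral types, whereas the object here is a ranking that all types share.

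Several tools are standard. Slicing choice probabilities into threshold relations follows Roberts (1971) and Fishburn (1973), and pair-dependent thresholds appear in Abbas and Vincke (1993). Using tight inequalities to restrict the components of a mixture is familiar from work on faces of the linear ordering polytope, such as Maksimenko (2017). The hardness proof starts from the theorem of Mnëv (1988) and Shor (1991).

Section 2 presents the model and the benchmark. Section 3 gives the identification results, and Section 4 studies the test of a given ranking. Section 5 concludes. Proofs are in the Appendix.

## 2 Random Choice and Revealed Difficulty

### 2.1 Weak Utility with a Common Ranking

Let $Z$ be a set of $n\ge3$ options. A *menu* is a two-element subset of $Z$, so there are $m=\binom n2$ menus. A *choice rule* $\rho$ gives the probability $\rho(x,y)=1-\rho(y,x)$ of choosing $x$ over $y$ on every menu. I work with the *margin*
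$$\delta(x,y)=2\rho(x,y)-1 .$$
A *ranking* $\pi$ is a strict linear order on the menus, and $e<_\pi f$ means that $e$ is easier than $f$. A positive function $c$ on menus *follows* $\pi$ if $e<_\pi f$ implies $c(e)<c(f)$.

**Definition 1 (Weak Utility with a Given Ranking).** A choice rule has a *Weak Utility (WU) representation with ranking* $\pi$ if
$$\delta(x,y)=G\left(\frac{u(x)-u(y)}{c(x,y)}\right)$$
for some $u:Z\to\mathbb R$, some $c$ that follows $\pi$, and some odd, strictly increasing $G:\mathbb R\to[-1,1]$. Let $R_\pi$ be the closure of the set of such rules, and let $Q_\pi=\operatorname{conv}(R_\pi)$. A rule in $Q_\pi$ is *collectively rationalizable with ranking* $\pi$.

Taking closures follows Si's convention. People may differ in $u$, $c$ and $G$, and share only $\pi$.

**Definition 2 (Revealed Difficulty).** Suppose that $\rho\in Q_\pi$ for some $\pi$. Then $\rho$ *reveals* that $e$ is easier than $f$ if $e<_\sigma f$ for every ranking $\sigma$ with $\rho\in Q_\sigma$. The *revealed share* $s(\rho)$ is the fraction of the $\binom m2$ pairs of menus whose order is revealed.

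### 2.2 Threshold Types

A *$\pi$-type* is a pair $(u,c)$ in which $c$ follows $\pi$. Write $x\succ y$ if $u(x)>u(y)$, and call $|u(x)-u(y)|$ the *gap* of $\{x,y\}$. The type *resolves* a menu $e$ if its gap exceeds $c(e)$. She chooses the better option from resolved menus and tosses a coin otherwise. Her margin is therefore
$$d(x,y)=\begin{cases}\operatorname{sgn}(u(x)-u(y))&\text{if }\{x,y\}\text{ is resolved},\\0&\text{otherwise.}\end{cases}$$

**Lemma 1 (Reduction to Types).** *A rule belongs to $Q_\pi$ if and only if $\delta=\mathbb E[d]$ for some finitely supported distribution of $\pi$-types.*

I call such a distribution a *population*. Two elementary facts are used throughout. The first is that, for any $\pi$-type,
$$e\text{ resolved},\quad f<_\pi e,\quad \operatorname{gap}(f)\ge\operatorname{gap}(e)\quad\Longrightarrow\quad f\text{ resolved}.\tag{1}$$
The second is that, in any population,
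$$1-\delta(x,y)=\Pr[d(x,y)=0]+2\Pr[d(x,y)=-1].\tag{2}$$

**Remark 1 (Available types).** Fix any strict preference order and any initial segment $S$ of $\pi$. Some $\pi$-type has this preference order and resolves exactly $S$: take $c$ below all gaps on $S$ and above all gaps elsewhere. Another $\pi$-type resolves exactly $S$ together with the menu of her best and worst options. For her, take the values of $c$ outside $S$ strictly between the second-largest and the largest gap. All populations constructed below use these two kinds of types.

**Remark 2 (Ties and closures).** Allowing tied difficulties does not change what is revealed. Raising the values of $c$ slightly breaks ties in any desired way without changing $d$.

Revealed orders also survive perturbation. The finitely many closed sets $Q_\sigma$ that miss $\rho$ miss a neighborhood of $\rho$. So if $\rho\in Q_\pi$, every nearby rule in $Q_\pi$ reveals at least as much. The set $Q_\pi$ has full dimension because it contains all deterministic rules induced by linear orders. Its interior points are exact mixtures of WU rules with ranking $\pi$, since a convex set and its closure have the same interior. Thus every revealed order below is revealed on a nonempty open set of exactly representable rules.

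### 2.3 The Representative Agent Benchmark

A rule satisfies *weak stochastic transitivity* if the relation $\delta(x,y)\ge0$ is transitive. Every WU rule does.

**Proposition 1 (The One-Third Barrier).** *If $\rho$ satisfies weak stochastic transitivity, then it is collectively rationalizable with some ranking, and*
$$s(\rho)\le\frac{n+5}{3(n+1)}.$$
*The bound also holds if the analyst knows that there is a single agent, that is, if $R_\sigma$ replaces $Q_\sigma$ in Definition 2. In that case it is attained.*

For $n=3$ the bound is $2/3$, which is also the share revealed in Si's collective result. So with three options heterogeneity does not raise the maximal share. With more options, only data that violate weak stochastic transitivity can exceed the bound.

## 3 Identification with Heterogeneity

### 3.1 Revealing Nearly the Whole Ranking

The starting point is a configuration of three options in which aggregate margins restrict every member of the population.

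**Lemma 2 (A Tight Triangle).** *Let $a,b,o$ be distinct options and let $0<\lambda<1/3$. Consider a population with a common ranking in which every type has $a\succ b$, and suppose that*
$$\delta(b,o)=\lambda,\qquad\delta(o,a)=1-2\lambda .$$
*Then $(d(b,o),d(o,a))\in\{(1,-1),(0,1)\}$ for every type.*

In particular, some people prefer $o$ to $b$, but none of them resolves the menu $\{o,b\}$. This gives the analyst a yardstick. Anyone who resolves a harder menu $\{o,x\}$ in favor of $o$ must place $x$ below $b$.

**Theorem 1 (Nearly Complete Identification).** *Let $n\ge5$, $k=n-1$, $Z=\{1,\dots,k\}\cup\{z\}$ and $0<\varepsilon\le1/10$. There is a population with a common ranking, in which one type has mass at least $1-2\varepsilon$, whose choice rule $\rho$ has the following properties.*

*(i). For $i<j\le k$ and $i'<j'\le k$, it reveals that $\{i,j\}$ is harder than $\{i',j'\}$ whenever*
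$$i<i',\qquad\text{or}\qquad i=i'\text{ and }j>j',$$
*with the possible exception of the order of $\{k-2,k-1\}$ and $\{k-1,k\}$. In particular, it reveals the complete ranking of the menus on $\{1,\dots,n-2\}$.*

*(ii). $s(\rho)\ge1-12/(m-1)$.*

The majority prefers $1\succ2\succ\dots\succ k$. Nesting then orders the menus within each chain $\{j,k\},\{j,k-1\},\dots,\{j,j+1\}$. What a single agent cannot do is connect the easiest menu of one chain, $\{j,j+1\}$, to the hardest menu of the next, $\{j+1,k\}$. Option $z$ supplies all of these connections. Through Lemma 2, the margin $\delta(z,j)$ certifies that someone has $j+1\succ k\succ j$, and for that person the two menus are nested.

### 3.2 Example: Five Options

Rank the menus on $\{1,2,3,4,z\}$ from easiest to hardest as
$$2z,\ 3z,\ 34,\ 23,\ 24,\ 12,\ 13,\ 14,\ 4z,\ 1z .$$
By Remark 1, the following is a population with this ranking.

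| Mass | Preference | Unresolved menus |
|---|---|---|
| 70% | $1\succ2\succ z\succ3\succ4$ | $4z,\ 1z$ |
| 25% | $1\succ2\succ3\succ4\succ z$ | $1z$ |
| 5% | $z\succ2\succ3\succ4\succ1$ | $12,\ 13,\ 14,\ 4z$ |

Its margins include $\delta(2,4)=\delta(3,4)=1$, $\delta(1,2)=\delta(1,4)=0.95$, and
$$\delta(2,z)=0.9,\qquad\delta(z,3)=0.5,\qquad\delta(4,z)=0.25,\qquad\delta(z,1)=0.05 .$$

Now consider any population with these margins, under any common ranking. By Lemma 2, a quarter of it has $d(4,z)=1$, and nobody has $d(z,4)=1$.

If $1z$ were easier than $4z$, at least 20% would have $d(z,1)=-1$. At most 15% can prefer $z$ to $1$, so $\delta(z,1)$ would be negative. Hence $4z$ is easier than $1z$.

At least 5% have $d(z,1)=1$. By (1) they prefer $4$ to $1$, so they have $2\succ4\succ1$. By (2) and $\delta(1,2)=0.95$, they leave $12$ unresolved, although they resolve $24$. The data therefore reveal that $12$ is harder than $24$. A representative agent with $1\succ2\succ4$ could not reveal this.

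### 3.3 Other Rankings

The ranking in Theorem 1 is lexicographic. The next result shows that identification through heterogeneity does not depend on this structure.

**Theorem 2 (Arbitrary and Typical Rankings).**

*(i). Let $\pi$ be any ranking of the menus on $n$ options. One can add $n^2-3$ options and extend $\pi$ to the new menus so that some rule, collectively rationalizable with the extended ranking, reveals all of $\pi$.*

*(ii). For a fraction of the $m!$ rankings $\pi$ that tends to one as $n\to\infty$, some $\rho\in Q_\pi$ on the original $n$ options has $s(\rho)\ge1-O(n^{-1/9})$.*

The construction uses certain menus as markers. Lemma 2 forces a marker to have a large gap whenever it is unresolved. Other margins force it to have a small gap whenever it is resolved. The same marker can thus surround one menu for some people and sit inside another menu for others, which places it between the two in the ranking. In part (i) the markers are added. In part (ii) they are found among the existing menus.

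## 4 Testing a Given Ranking

Consider a loop of distinct options in which no margin is zero. Let $J^+$ be the menus traversed from the more often chosen option to the less often chosen one, and let $J^-$ be the rest.

Given a cutoff for $|\delta|$ and a cutoff for difficulty, count the menus in each set that reach both cutoffs. One set *ranking-dominates* the other if its count is always at least as large, and sometimes larger. Si (2026, Proposition 1) shows that the choices on the loop have a WU representation with the given ranking exactly when neither set dominates. Call this the *loop test*. As Si notes, applying it to all loops gives necessary conditions when every menu is observed.

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

**Theorem 3 (Limits of the Loop Test).** *The input is a ranking $\pi$ and a choice rule $\rho$ with rational probabilities in $(0,1)$.*

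*(i). Deciding whether $\rho$ has a WU representation with ranking $\pi$ is $\exists\mathbb R$-complete. It remains $\exists\mathbb R$-hard on inputs that have no zero margins and pass the loop test on every loop.*

*(ii). Deciding whether $\rho\in Q_\pi$ is in NP.*

For a single agent, each gap is the product of a difficulty and a transformed margin. Ordinal information on the two factors yields inequalities between products of gaps. These are rich enough to describe arrangements of lines, and the loop tests do not capture them. For a population, Lemma 1 reduces the problem to types, whose constraints are linear.

## 5 Conclusion

When a population shares a ranking of comparison difficulty, differences in taste can make aggregate choices much more informative about that ranking than any single agent's choices. The attainable revealed share rises from about one third to $1-O(n^{-2})$. Three questions remain open.

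**Complete identification.** Theorem 1 does not order the menus containing $z$ among themselves. I do not know whether some rule belongs to $Q_\pi$ for exactly one ranking of all $m$ menus.

**Finite samples.** The masses in Theorem 1 decrease geometrically. It would be useful to know how much can be learned with polynomially many observations.

**Moderate Utility.** The constructions do not impose the triangle inequality on difficulty, so they do not settle the corresponding question for Moderate Utility.

## A Appendix

### A.1 Proof of Lemma 1

Take a WU representation $(u,c,G)$. Let $r_1<\dots<r_L$ be the positive values of $\operatorname{gap}(e)/c(e)$, and put $r_0=0$. Give mass $G(r_i)-G(r_{i-1})$ to the type $\big(u,\tfrac12(r_{i-1}+r_i)c\big)$. Give the remaining mass to a type with constant utility. A menu with ratio $r_i$ is then resolved with probability $G(r_i)$, so $\delta=\mathbb E[d]$. There are finitely many vectors $d$, so their convex hull is closed. It therefore contains the margins of every rule in $Q_\pi$.

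Conversely, take a $\pi$-type. Multiplying $c$ by a number slightly above one leaves $d$ unchanged and ensures that no ratio $\operatorname{gap}(e)/c(e)$ equals one. Choose $G$ arbitrarily close to zero at the ratios below one, and arbitrarily close to one at the ratios above one. This shows that the type's rule lies in $R_\pi$. ∎

### A.2 Proof of Proposition 1

Label the options so that $\delta(i,j)\ge0$ for $i<j$. Take any strictly decreasing $u$ with distinct gaps, and let $\pi$ rank menus with larger gaps as harder. I claim that $\rho\in R_\pi$.

Since $R_\pi$ is closed, it suffices to treat the case $0<\delta(i,j)<1$ for all $i<j$. For $\eta>0$, choose a continuous $G$ that attains all these margins on the interval $(1,1+\eta)$. Set
$$c(i,j)=\frac{u(i)-u(j)}{G^{-1}(\delta(i,j))}.$$
For small $\eta$ this function follows $\pi$, which proves the claim.

Suppose that the interval $[i,j]$ is not contained in $[i',j']$. Then it contains a step $[l,l+1]$ that $[i',j']$ does not contain. Making $u(l)-u(l+1)$ large gives a compatible ranking in which $\{i,j\}$ is harder than $\{i',j'\}$. So only nested pairs of menus can be ordered, whether compatibility refers to $R_\sigma$ or to the larger set $Q_\sigma$.

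Each triple of options supports three pairs of menus, of which two are nested. Each quadruple supports three disjoint pairs, of which one is nested. The nested share is
$$\frac{2\binom n3+\binom n4}{3\binom n3+3\binom n4}=\frac{n+5}{3(n+1)}.$$

For attainment, take $\delta(i,j)=1/(j-i+1)$ for $i<j$. In any WU representation of this rule or of a nearby rule, the outer menu of a nested pair has the larger gap and the smaller margin. It must therefore have the larger difficulty. ∎

### A.3 Proof of Lemma 2

Put $X=d(b,o)$ and $Y=d(o,a)$. Suppose that $\{b,o\}$ is easier than $\{o,a\}$. If $Y=1$, then $o\succ a\succ b$, and (1) gives $X=-1$. Hence $X+2Y\le1$ for every type. This is impossible, because $\mathbb E[X+2Y]=2-3\lambda>1$.

So $\{o,a\}$ is the easier menu. If $X=1$, then $a\succ b\succ o$, and (1) gives $Y=-1$. Hence $2X+Y\le1$ for every type. Since $\mathbb E[2X+Y]=1$, equality holds for every type. Its only solutions in $\{-1,0,1\}^2$ are $(1,-1)$ and $(0,1)$. ∎

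### A.4 Proof of Theorem 1

**The population.** List the $M=\binom k2$ menus on $\{1,\dots,k\}$ as $e_1,\dots,e_M$ in the order
$$\{1,k\},\{1,k-1\},\dots,\{1,2\},\ \{2,k\},\dots,\{2,3\},\ \dots,\ \{k-2,k\},\{k-2,k-1\},\ \{k-1,k\}.$$
Write $\ell=\{z,k\}$, and $h_j=\{z,j\}$ for $j\le k-3$. Let $\pi$ be the following ranking, from easiest to hardest:
$$\{z,k-2\},\ \{z,k-1\},\ e_M,\dots,e_1,\ \ell,\ h_1,\dots,h_{k-3}.$$
Call $1\succ\dots\succ k-2\succ z\succ k-1\succ k$ the *majority order*. By Remark 1, the following are $\pi$-types.

- One type, of mass $\varepsilon$, has $1\succ\dots\succ k\succ z$. She resolves exactly $\ell$ and the menus easier than $\ell$.
- For each $t\le M-2$ such that the options in $e_t$ are not consecutive, a type of mass $\varepsilon^{t+1}$ has the majority order. She resolves exactly the menus easier than $e_t$.
- For each $t\le M-2$ with $e_t=\{j,j+1\}$, a type of mass $\varepsilon^{t+1}$ puts $z$ first, $j$ last, and the other options in the majority order. Here $j\le k-3$. She resolves exactly $h_j$ and the menus easier than $e_t$.
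- The remaining mass has the majority order and resolves exactly the menus easier than $\ell$.

Put $p_t=\sum_{r=t}^{M-2}\varepsilon^{r+1}$, so that $p_{M-1}=p_M=0$. Then
$$p_1\le\varepsilon/9,\qquad 4p_{t+1}<p_t\quad(t\le M-2).\tag{3}$$
The last type has mass $1-\varepsilon-p_1\ge1-2\varepsilon$.

No menu listed after $\{j,j+1\}$ contains $j$. So whenever a type resolves some $e_t$, she favors its lower-numbered option. The margins satisfy
$$\begin{aligned}
&\delta(i,j)=1-p_t&&\text{if }e_t=\{i,j\},\ i<j,\\
&\delta(z,j)=p_t-p_{t+1}>0&&\text{if }e_t=\{j,j+1\},\ j\le k-3,
\end{aligned}$$
and
$$\delta(k,z)=\varepsilon,\qquad\delta(z,k-1)=1-2\varepsilon,\qquad\delta(k-2,z)\ge1-2p_1 .$$

**Identification.** Now take any ranking $\sigma$ and any population of $\sigma$-types with these margins. From here on, probabilities refer to this population and "easier" refers to $\sigma$. All probability bounds come from (2).

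*Step 1: No type has $d(z,k)=1$, and $\Pr[d(k,z)=1]=\varepsilon$.* Since $\delta(k-1,k)=1$, every type has $k-1\succ k$. Apply Lemma 2 with $(a,b,o)=(k-1,k,z)$.

*Step 2: $\ell$ is easier than every $h_j$.* Suppose that $h_j$ is easier than $\ell$. With probability at least $\varepsilon-p_1$, both $d(j,k)=1$ and $d(k,z)=1$. In that case $j\succ k\succ z$, and (1) gives $d(z,j)=-1$.

On the other hand, $d(z,j)=1$ is impossible when $d(j,k-2)=d(k-2,z)=1$. So it has probability at most $3p_1$. Therefore
$$\delta(z,j)\le3p_1-(\varepsilon-p_1)<0,$$
a contradiction.

*Step 3: If $e_t=\{i,j\}$ with $j\ge i+2$, then $e_t$ is harder than both $\{i,j-1\}$ and $\{j-1,j\}$.* These two menus are listed after $e_t$. So with probability at least $1-2p_{t+1}$,
$$d(i,j-1)=d(j-1,j)=1.$$
If $e_t$ were easier than either of them, (1) would give $d(i,j)=1$ on this event. Then $p_t=1-\delta(i,j)\le4p_{t+1}$, contradicting (3).

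*Step 4: If $e_t=\{j,j+1\}$ with $j\le k-3$, then $e_t$ is harder than $e_{t+1}=\{j+1,k\}$.* The event
$$E_j=\{d(z,j)=1,\ d(j+1,k)=1\}$$
has probability at least $p_t-2p_{t+1}$, which exceeds $p_t/2$ by (3).

Every type in $E_j$ has $k\succ j$. Otherwise Step 2 would give
$$u(z)-u(k)\ge u(z)-u(j)>c(h_j)>c(\ell),$$
contrary to Step 1. Thus $j+1\succ k\succ j$ on $E_j$, and so $d(j,j+1)\le0$ there.

Since $\Pr[d(j,j+1)=-1]\le p_t/2$, some type in $E_j$ leaves $e_t$ unresolved. She resolves $e_{t+1}$, which has a smaller gap. By (1), $e_t$ is harder than $e_{t+1}$.

Steps 3 and 4 show that $e_t$ is harder than $e_{t+1}$ for all $t\le M-2$. Step 3 also shows that $e_{M-2}$ is harder than $e_M$. This proves (i).

*Step 5: $\{2,k\}$ is easier than $\ell$.* With probability at least $1-4p_1>1/2$, we have $d(1,2)=1$ and $u(2)\ge u(k-2)>u(z)$. If $h_1$ were easier than $\{1,2\}$, then $d(z,1)=-1$ on this event, and $\delta(z,1)$ would be negative. Hence $\{1,2\}$ is easier than $h_1$.

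By Step 4, some type in $E_1$ leaves $\{1,2\}$ unresolved. For her,
$$u(2)-u(1)\le c(1,2)<c(h_1)<u(z)-u(1),$$
so $z\succ2\succ k$. She resolves $\{2,k\}$. By Step 1 she does not resolve $\ell$, which has a larger gap. The claim follows from (1).

**Counting.** By (i) and Steps 2 and 5, every $h_j$ is revealed harder than every menu on $\{2,\dots,k\}$. Every unrevealed pair of menus therefore belongs to one of three groups:

- pairs involving $\{z,k-2\}$, $\{z,k-1\}$ or $\ell$, of which there are at most $3m$;
- pairs consisting of some $h_j$ and some $\{1,i\}$, of which there are $(n-4)(n-2)\le2m$;
- pairs $\{h_i,h_j\}$ and the exception in (i), of which there are $\binom{n-4}2+1\le m$.

Hence $1-s(\rho)\le6m/\binom m2=12/(m-1)$. ∎

### A.5 Proof of Theorem 2

Fix a sequence of distinct options $x_1,\dots,x_k$, called the *spine*. A menu $\{x_a,x_b\}$ *straddles* position $i$ if $a\le i<b$.

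A *marker* is a menu $\{p,q\}$ of options off the spine, with designated ends $p,q$ and a position $i\in\{1,\dots,k-1\}$. Different markers are disjoint. The *links* are the menus of consecutive spine options, together with the following four menus for each marker:
$$\{x_i,p\},\qquad\{q,x_{i+1}\},\qquad\{q,x_1\},\qquad\{x_k,p\}.$$

**Lemma 3 (Markers).** *Suppose that there is at least one marker, and that an initial segment $B$ of $\pi$ contains all links and no marker. Then there is a rule $\rho\in Q_\pi$ such that, for every marker $f$ and every spine menu $e$:*

*(a) if $e<_\pi f$, then $\rho$ reveals this order;*

*(b) if $f<_\pi e$ and $e$ straddles the position of $f$, then $\rho$ reveals this order.*

*Proof.* Let $T$ be the number of menus outside $B$. For $t=0,\dots,T$, type $t$ resolves exactly $B$ and the $t$ easiest menus outside $B$. Type $0$ has mass $3/4$, and each other type has mass $1/(4T)$.

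Every type has $x_1\succ\dots\succ x_k$. She places each marker that she resolves so that $x_i\succ p\succ q\succ x_{i+1}$. For each other marker she has $q\succ x_1$ and $x_k\succ p$. The rest of her preference order is arbitrary. These types exist by Remark 1.

Let $\lambda_e$ be the mass of the types that resolve $e$. It equals one on $B$. Outside $B$ it lies in $(0,1/4]$ and strictly decreases along $\pi$. A spine menu $e=\{x_a,x_b\}$ with $a<b$ has $\delta(x_a,x_b)=\lambda_e$. A marker $f=\{p,q\}$ at position $i$ has
$$\delta(x_i,p)=\delta(q,x_{i+1})=1,\qquad\delta(p,q)=\lambda_f,\qquad\delta(q,x_1)=\delta(x_k,p)=1-2\lambda_f .$$

Now take any population with these margins and a common ranking $\sigma$. The unit margins force every type to have $x_1\succ\dots\succ x_k$, $x_i\succ p$ and $q\succ x_{i+1}$.

Apply Lemma 2 with $(a,b,o)=(x_1,p,q)$. Apply it again with $(a,b,o)=(x_k,q,p)$, after replacing every $u$ by $-u$. It follows that there are exactly two cases.

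- With probability $\lambda_f$, the marker $f$ is resolved and $x_i\succ p\succ q\succ x_{i+1}$.
- Otherwise, $f$ is unresolved and $q\succ x_1\succ\dots\succ x_k\succ p$.

Suppose that $f<_\sigma e$. By (1), $e$ is unresolved in the second case, so $\lambda_e\le\lambda_f$. This rules out $e<_\pi f$ and proves (a).

Suppose that $e<_\sigma f$ and that $e=\{x_a,x_b\}$ straddles $i$. By (1), $d(x_a,x_b)=1$ in the first case. Since $d(x_a,x_b)\ge0$ always, $\lambda_e\ge\lambda_f$. This rules out $f<_\pi e$ and proves (b). ∎

**Proof of (i).** List the original options, and insert one new option between each two neighbors. The resulting sequence is the spine. For each two consecutive menus $e<_\pi e'$ of the original ranking, add a marker at a position straddled by $e'$. The number of added options is
$$(n-1)+2(m-1)=n^2-3.$$

Every link contains a new option. So $\pi$ can be extended by making the links easiest and placing each marker between its two menus $e$ and $e'$. The other new menus can be made hardest. By Lemma 3, some rule reveals that $e$ is easier than the marker and that the marker is easier than $e'$, for all consecutive $e,e'$. Transitivity gives all of $\pi$.

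**Proof of (ii).** Generate a uniformly random ranking by ordering independent uniform labels $\xi_e\in[0,1]$. Let $K=\lfloor n^{1/9}\rfloor$ and $B=\{e:\xi_e<1/K\}$. Reserve a fixed set of $2K^8\le2n/K$ options, and let $k$ be the number of other options.

Pósa (1976) proved that, for an absolute constant $C$, a random graph on $k$ vertices with edge probability at least $C\log k/k$ is Hamiltonian with probability tending to one. So with probability $1-o(1)$, the unreserved options form a spine whose consecutive menus lie in $B$. Condition on the labels among the unreserved options, and fix such a spine.

For each $(r,t)\in\{1,\dots,K-1\}^2$, allot $K^6$ candidate markers at position $\lfloor rk/K\rfloor$, all on disjoint reserved options. Call a candidate *good* if its four links lie in $B$ and its own label lies in $(t/K,(t+1)/K)$. Candidates are good independently, each with probability $K^{-5}$. So with probability at least $1-K^2e^{-K}$, every $(r,t)$ has a good candidate. Use these as the markers in Lemma 3.

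Let $e$ and $e'$ be spine menus such that $\xi_{e'}-\xi_e>2/K$ and $e'$ straddles one of the chosen positions. The marker at that position with $t=\lceil K\xi_e\rceil$ lies between them in the ranking. By Lemma 3 their order is revealed.

It remains to count the other pairs. Only $O(n^2/K)$ menus contain a reserved option or straddle no chosen position. They are involved in a share $O(1/K)$ of the pairs of menus.

By Chebyshev's inequality, with probability at least $1-K^2/m$, each interval $[t/K,(t+1)/K]$ contains at most $2m/K$ labels. In that case a share $O(1/K)$ of the pairs has labels within $2/K$ of each other. Hence $s(\rho)\ge1-O(1/K)$ with probability $1-o(1)$. ∎

### A.6 Proof of Theorem 3

**Membership.** A WU representation with ranking $\pi$ exists exactly when there are real numbers $u(x)$, $c(x,y)$ and $g(x,y)$ such that:

- $u(x)-u(y)=c(x,y)g(x,y)$ for all $x\ne y$;
- $c$ is symmetric, positive, and follows $\pi$;
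- the numbers $g(x,y)$ are ordered as the margins $\delta(x,y)$, including ties.

Given such numbers, $G$ is obtained by interpolation. So the problem in (i) is in $\exists\mathbb R$.

For (ii), Lemma 1 and Carathéodory's theorem show that $\rho\in Q_\pi$ exactly when $\delta$ is a convex combination of at most $m+1$ margin vectors of $\pi$-types. These vectors are the certificate. Whether a vector in $\{-1,0,1\}^m$ comes from a $\pi$-type is a linear feasibility problem in $(u,c)$. The existence of the weights is another. Both can be decided in polynomial time.

**The source problem.** The input is a sign $\chi_{ijl}\in\{+,-\}$ for each triple $1\le i<j<l\le N$. The question is whether there are real numbers $a_1<\dots<a_N$ and $b_1,\dots,b_N$ such that, for every triple,
$$\operatorname{sgn}\big[(a_j-a_i)(b_l-b_i)-(a_l-a_i)(b_j-b_i)\big]=\chi_{ijl}.\tag{4}$$
These signs specify the order in which each of the lines $y=b_i-a_ix$ meets the others. The problem is thus the stretchability of simple pseudoline arrangements, which is $\exists\mathbb R$-complete (Mnëv, 1988; Shor, 1991; see Matoušek, 2014, Section 4).

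**The reduction.** Create clusters of options $A_1,\dots,A_N,B_1,\dots,B_N$, in increasing order of preference. Each cluster has a center and, for each triple, one upper copy and one lower copy. Within a cluster, upper copies are preferred to the center, and the center is preferred to lower copies. Extend this to a linear order, which determines the signs of all margins.

A menu between two clusters is *inner* if it joins an upper copy of the worse cluster to a lower copy of the better one. It is *outer* if it joins a lower copy of the worse cluster to an upper copy of the better one. An inner menu has a smaller gap than the two centers, and an outer menu has a larger gap.

For each triple $(i,j,l)$, use its own copies to form a *block* of four menus:
$$e_1:\ A_i\text{ to }A_j,\qquad e_2:\ A_i\text{ to }A_l,\qquad e_3:\ B_i\text{ to }B_j,\qquad e_4:\ B_i\text{ to }B_l .$$
Their kinds and orders depend on the sign of the triple.

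| $\chi_{ijl}$ | Inner | Outer | Increasing difficulty | Increasing absolute margin |
|---|---|---|---|---|
| $+$ | $e_1,e_4$ | $e_2,e_3$ | $e_2,e_1,e_3,e_4$ | $e_3,e_1,e_2,e_4$ |
| $-$ | $e_2,e_3$ | $e_1,e_4$ | $e_1,e_2,e_4,e_3$ | $e_1,e_3,e_4,e_2$ |

Every other menu is a block by itself. Number the blocks, and let later blocks have greater difficulty and smaller absolute margins. This defines $\pi$. Assign the absolute margins $\frac1{m+1},\dots,\frac m{m+1}$ in the prescribed order, which defines $\rho$. The construction takes polynomial time.

**A representation gives a solution of (4).** Let $a_i$ and $b_i$ be the utilities of the centers of $A_i$ and $B_i$. Then $a_1<\dots<a_N$. In the block of a triple, write the gaps as $D_r=c_rg_r$, where $c_r=c(e_r)$. The numbers $g_r>0$ are ordered as the absolute margins.

If the sign is $+$, the table gives $c_1c_4>c_2c_3$ and $g_1g_4>g_2g_3$. Hence $D_1D_4>D_2D_3$. Passing to the centers increases $D_1$ and $D_4$ and decreases $D_2$ and $D_3$, so (4) holds. If the sign is $-$, all these inequalities are reversed, and (4) holds again.

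**A solution of (4) gives a representation.** Replacing $b_i$ by $b_i+Ca_i+C'$ preserves (4). So assume that $a_N<b_1<\dots<b_N$, and that every difference $b_{i+1}-b_i$ exceeds $a_N-a_1$.

Give the centers these utilities, and put the copies sufficiently close to their centers in the prescribed order. In the block of each triple we then have $D_1<D_2<D_3<D_4$, and $D_1D_4-D_2D_3$ has the sign of the triple. Define
$$\eta=\left(\frac{D_1D_4}{D_2D_3}\right)^{1/4},$$
$$(c_1,\dots,c_4)=\left(1,\ \frac1\eta,\ \frac{\eta D_3}{D_1},\ \frac{\eta^2D_3}{D_1}\right),\qquad(g_1,\dots,g_4)=\left(D_1,\ \eta D_2,\ \frac{D_1}\eta,\ \eta^2D_2\right).$$
Then $c_rg_r=D_r$ for each $r$.

If the sign is $+$, then $\eta>1$, and the orders in the first row of the table are immediate. If the sign is $-$, then $\eta<1$. This gives $c_1<c_2$, $c_4<c_3$, $g_1<g_3$ and $g_4<g_2$. The second row follows because
$$\frac{c_4}{c_2}=\frac{D_4}{\eta D_2}>1,\qquad\frac{g_4}{g_3}=\frac{D_4}{\eta D_3}>1 .$$

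In a block with one menu, take $c=1$ and let $g$ be the gap. Finally, in block number $t$, multiply each $c$ by $L^t$ and divide each $g$ by $L^t$. For large $L$ the blocks are ordered as required, and the products are unchanged. Interpolating $G$ gives a representation.

**Every constructed instance passes the loop test.** Suppose that $J^+$ ranking-dominates $J^-$ on some loop. The opposite case follows by reversing the loop. The preference order is linear, so $J^-$ is nonempty.

Placing both cutoffs at a menu $e\in J^-$ shows that some $e'\in J^+$ has both greater difficulty and a greater absolute margin than $e$. Distinct blocks are ordered oppositely by the two criteria, so $e$ and $e'$ lie in the same block. The table shows that $e'=e_4$ if the block has sign $+$, and that $e=e_1$ if it has sign $-$.

Now give the centers of $A_i$ and $B_i$ the utilities $i$ and $3Ni$, with the copies close by. This utility function represents the preference order. In the block of every triple it gives
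$$D_1<D_2<D_3,\qquad D_4>D_1+D_2+D_3 .$$
So in every block that meets $J^-$, the menus in $J^+$ have a larger total gap than those in $J^-$. Summing over blocks, $J^+$ has a larger total gap than $J^-$. This is impossible, because utility differences sum to zero around a loop. ∎
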